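# How many eigenmatrices determine a generic cumulant tensor?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fourth-order cumulant tensor of an $N$-variate random variable acts on the space of Hermitian matrices, and blind identification algorithms keep only some of its eigenmatrices. The tensor has more symmetry than an arbitrary self-adjoint operator, so the discarded part may be recoverable from the part that was kept. We find when this happens, for generic tensors and large $N$. The critical fraction of eigenmatrices is $1-\sqrt{2/3}\approx 18.4\%$ for real variables and $1-1/\sqrt2\approx 29.3\%$ for complex ones. Any fixed larger fraction determines the tensor up to scale, with no eigenvalue given. A smaller fraction does not, even with its eigenvalues. More generally, we compute up to $o(N^4)$ the dimension of the ambiguity left when only the spans of groups of eigenmatrices are known. The proofs combine the Galois group of the characteristic polynomial with free probability.

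## 1. INTRODUCTION

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and a star denotes conjugate transposition. We write $H$ for the real space of $N\times N$ Hermitian matrices over $\mathbb K$, with $\langle X,Y\rangle=\operatorname{tr}XY$, and $n$ for its dimension. The tensor $X\otimes Y$ is identified with the operator $Z\mapsto\langle Y,Z\rangle X$. We put $x_+=\max(x,0)$ and assume $N\ge3$ throughout.

### 1.1. Cumulant operators

The cumulants $Q_{hijl}=\operatorname{cum}(y_h,\bar y_i,y_j,\bar y_l)$ of a random vector $\mathbf y$ define a self-adjoint operator on $H$ [1, 2]:

$$(QX)_{hi}=\sum_{j,l}Q_{hijl}X_{lj},\qquad Q=\sum_{i=1}^n\lambda_i\,M_i\otimes M_i. \tag{1}$$

The orthonormal matrices $M_i$ are its *eigenmatrices*.

In the real case the array $Q$ is fully symmetric. In the complex case it is symmetric in $(h,j)$ and in $(i,l)$, and $Q_{ihlj}=\overline{Q_{hijl}}$. Let $\mathcal C$ be the real space of arrays with these symmetries, and $D$ its dimension. By polarization, $\mathcal C$ is spanned by the tensors $P\otimes P$ with $P=\mathbf v\mathbf v^*$. Let $q$ be the number of ways of splitting the four indices into two pairs that yield the operator (1).

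| | $n$ | $D$ | $q$ |
|---|---|---|---|
| real case | $N(N+1)/2$ | $\binom{N+3}{4}$ | 3 |
| complex case | $N^2$ | $N^2(N+1)^2/4$ | 2 |

The difference $D-n^2/2q$ equals $n(2N+3)/6$ or $n(2N+1)/4$, respectively. For $N\ge 3$ one checks that

$$\frac{n^2}{2q}+n<D\le\binom n2,\qquad D=\frac{n^2}{2q}+O(N^3). \tag{2}$$

### 1.2. Problem statement

Comon and Cardoso [1] point out that the separate terms of (1) generally lack a symmetry that their sum possesses. They also propose, for noisy data, to keep only the dominant eigenmatrices. The first remark ties the terms to one another, and so raises a question about the second: **how many eigenmatrices must be kept for the symmetry to restore everything else?**

Some tensors must be excluded. For a noiseless unitary mixture of independent sources, the same eigenmatrices are compatible with all values of the source kurtoses. We consider *generic* tensors, defined in section 2.1. Their complement lies in a proper algebraic subset of $\mathcal C$.

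The answer is $(\alpha+o(1))n$ eigenmatrices, where

$$\alpha=1-\sqrt{1-1/q}. \tag{3}$$

It does not matter which ones are kept, and their eigenvalues are needed only to fix the scale (Corollary (16)). Theorem (15) treats the more general case where the eigenmatrices are split into groups and only the span of each group is known, as with a signal subspace and a noise subspace.

### 1.3. Earlier work

We have not found this question in the literature. The algorithms of [1–5] recover sources from eigenmatrices or from their span, under a model in which the discarded eigenvalues vanish. Here those eigenvalues are unknown and need not be small. Determination of a tensor by its eigenvectors in the nonlinear sense is a different problem [6]. Our linear formulation is the one used to recover a Hamiltonian from an eigenstate [7].

When eigenvalues are supplied, uniqueness in the real case means that the known eigenmatrices, read as quadratic forms, generate all quartics. For generic quadrics, Fröberg's conjecture [8] predicts the constant (3). The results of [9, 10] on that conjecture do not cover quadrics in degree four. The same real constant is the first root of $1-6x+3x^2$, the threshold of [11, 12] for independent generic constraints on the six pairs among four indices. Our problem differs in two respects. Eigenmatrices cannot be assumed to be independent generic quadrics, and a known invariant subspace constrains all four indices at once.

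Section 3.1 adapts the moment method for random matrices acting on overlapping tensor factors [12, 13] to random product vectors [14]. Showing that one unexpected solution forces many, as we do in section 4.1, is in the spirit of [9].

## 2. FIRST STEP: EXCHANGING THE EIGENMATRICES

### 2.1. Generic tensors

**Lemma (4)**

*The characteristic polynomial of $Q$, over the field of rational functions on $\mathcal C\otimes\mathbb C$, is separable and has Galois group $S_n$.*

**Proof**

We use the standard fact that the Galois group of a separable specialization of a monic polynomial embeds in the original group, as a permutation group.

Choose a basis $P_i=\mathbf v_i\mathbf v_i^*$ of $H$ whose Gram matrix $G$ has no zero entry. Almost all vectors $\mathbf v_i$ will do. Let $G_r$ be the leading $r\times r$ block of $G$, and put

$$\chi_r=\det\big(\lambda I-\operatorname{diag}(\kappa_1,\dots,\kappa_r)\,G_r\big).$$

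Since $\chi_n$ is the characteristic polynomial of $\sum\kappa_iP_i\otimes P_i$, it suffices to show that $\chi_r$ has group $S_r$ over $\mathbb C(\kappa_1,\dots,\kappa_r)$.

The polynomial $\chi_r$ is homogeneous, has degree one in each $\kappa_i$, and is not divisible by $\lambda$. In a proper factorization into two factors monic in $\lambda$, each factor would therefore contain some variable $\kappa_i$, and none would occur in both. Take $\kappa_i$ from one factor and $\kappa_j$ from the other, and set the remaining ones to zero. Comparing coefficients gives $G_{ii}G_{jj}-G_{ij}^2=G_{ii}G_{jj}$, which is false. So $\chi_r$ is irreducible and its group is transitive.

At $\kappa_r=0$ it becomes $\lambda\chi_{r-1}$, which is separable. By induction its group contains a copy of $S_{r-1}$ fixing one root. Being transitive, it is $S_r$. ∎

Write $T_{ij}=\langle M_i,TM_j\rangle$. For a set $E$ of unordered pairs of distinct indices, define

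$$K(E)=\{T\in\mathcal C:\ T_{ij}=0\ \text{for all }\{i,j\}\in E\}. \tag{5}$$

This space always contains $Q$.

Consider the variety of tuples $(Q,\lambda_1,\dots,\lambda_n)$, where $Q\in\mathcal C\otimes\mathbb C$ has the distinct eigenvalues $\lambda_i$. By Lemma (4) it is irreducible. Definition (5) extends to it bilinearly and does not depend on the scaling of the $M_i$. The dimension of $K(E)$ takes its minimum value $d(E)$ outside a proper closed subset.

Call $Q\in\mathcal C$ *generic* if its eigenvalues are simple and $\dim K(E)=d(E)$ for every $E$ and every ordering. The generic tensors form an open set whose complement lies in a proper algebraic subset. Permutations of the eigenvalues preserve the variety, so

$$d(\sigma E)=d(E)\quad\text{for all }\sigma\in S_n. \tag{6}$$

Each pair contributes one linear equation, so

$$d(E)\ge D-|E|,\qquad |d(E)-d(E')|\le|E\,\triangle\,E'|. \tag{7}$$

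### 2.2. A limiting eigenbasis

The next lemma lets us bound $d(E)$ without diagonalizing any tensor.

**Lemma (8)**

*Let $P_1,\dots,P_n$ be a basis of $H$ made of matrices $\mathbf v\mathbf v^*$, and let $B_1,\dots,B_n$ be its Gram–Schmidt orthonormalization. Then*

$$d(E)\le\dim\{T\in\mathcal C:\ \langle B_i,TB_j\rangle=0\ \text{for all }\{i,j\}\in E\}.$$

**Proof**

Take $Q_t=\sum_i t^iP_i\otimes P_i$ with $t\downarrow0$. The sum of the first $j$ terms has range $\operatorname{span}(P_1,\dots,P_j)$, and its nonzero eigenvalues are at least a positive constant times $t^j$. The remaining terms have norm $O(t^{j+1})$.

Hence $Q_t$ has simple eigenvalues for small $t$, and the span of its $j$ dominant eigenmatrices tends to $\operatorname{span}(P_1,\dots,P_j)$. Thus $M_j\to B_j$ up to sign. We have $\dim K(E)\ge d(E)$ at $Q_t$, and the dimension of a kernel cannot decrease in the limit. ∎

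### 2.3. Identification from all the eigenmatrices

**Theorem (9)**

*Let $N\ge3$ and let $Q$ be generic. Every $T\in\mathcal C$ having $M_1,\dots,M_n$ as eigenmatrices is a multiple of $Q$.*

**Proof**

Let $\Omega$ be the set of all pairs, and let $T\in K(\Omega)$ have eigenvalues $\mu_i$. Fix $Z\in\mathcal C$. The dimension of $K(\Omega)$ is constant near $Q$, so there is a smooth curve $T(s)\in\mathcal C$, with $T(0)=T$, that commutes with $Q+sZ$. Differentiating the commutator at $s=0$ gives

$$T'(0)_{ij}=\ell_{ij}Z_{ij},\qquad \ell_{ij}=\frac{\mu_i-\mu_j}{\lambda_i-\lambda_j}\qquad(i\ne j).$$

Thus the space $Y\subset\mathbb R^\Omega$ of off-diagonal parts of elements of $\mathcal C$ is stable under entrywise multiplication by $\ell$.

Suppose $\ell$ is not constant. Then $Y$ is a direct sum of subspaces supported on the level sets of $\ell$. In other words, the matroid of the linear forms $Z\mapsto Z_{ij}$ is disconnected. Its rank function is $D-d(E)$, so by (6) its connected components form an $S_n$-invariant partition of $\Omega$.

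The action of $S_n$ on pairs is primitive for $n\ge5$. All components are therefore single pairs, of equal rank, and $\dim Y$ is $0$ or $\binom n2$. But $\dim Y=D-d(\Omega)$ with $1\le d(\Omega)\le n$, and (2) excludes both values.

So $\ell$ is constant, which means $T=\ell Q+b\,\mathrm{Id}$ for some $b$. Every $Z\in\mathcal C$ satisfies $\operatorname{tr}Z=\langle I,ZI\rangle$, as is seen on the tensors $P\otimes P$. The identity operator does not, since $n\ne N$. Hence $b=0$. ∎

## 3. SECOND STEP: COUNTING THE SOLUTIONS

We now show that the first bound in (7) is nearly attained when $E$ has a block structure.

### 3.1. Four groups of sensors

Fix nonnegative numbers $p_1,\dots,p_r$ with sum one, and a symmetric set $R$ of ordered pairs $(s,t)$ with $s\ne t$. Put

$$w=\sum_{(s,t)\in R}p_sp_t,\qquad k_s=\lfloor(p_1+\dots+p_s)m^2\rfloor,\qquad k_0=0.$$

A *random splitting* of $\mathbb K^m\otimes\mathbb K^m$ is obtained as follows. Draw $m^2$ product vectors $\mathbf x\otimes\mathbf z$, all factors being independent and uniform on the unit sphere. They almost surely form a basis. Let $F_s$ be the span of the first $k_s$ of them, and let $G_s$ be the orthogonal complement of $F_{s-1}$ in $F_s$.

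Call the four factors of $(\mathbb K^m)^{\otimes4}$ its *legs*. Give each pair $\xi$ of legs an independent random splitting $(G^\xi_s)$. For each of the three pairings $\gamma=\{\xi,\xi'\}$ of the legs into two disjoint pairs, put

$$X_\gamma=\bigoplus_{(s,t)\notin R}G^\xi_s\otimes G^{\xi'}_t. \tag{10}$$

Its relative dimension tends to $1-w$ as $m\to\infty$.

**Lemma (11)**

*For $q=2$ or $3$ distinct pairings,*

$$\limsup_{m\to\infty}\ m^{-4}\,\mathbb E\dim(X_{\gamma_1}\cap\dots\cap X_{\gamma_q})\le(1-qw)_+.$$

**Proof**

We use three standard facts [16, 17].

- Families of variables are free when their mixed free cumulants vanish.
- The law whose free cumulants all equal $p\le1$ (Marchenko–Pastur) has compact support in $[0,\infty)$ and mass $1-p$ at zero.
- Free projections in a von Neumann algebra with a faithful normal tracial state $\tau$ satisfy $\tau(x\wedge y)=(\tau(x)+\tau(y)-1)_+$.

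*Moments.* Let $A_{\xi,s}$ be the sum of the projectors on the product vectors of $\xi$ numbered $k_{s-1}+1,\dots,k_s$. It acts as the identity on the other two legs. Put $\varphi=m^{-4}\,\mathbb E\operatorname{tr}$.

First consider one leg, and a word in $b$ independent projectors $\mathbf x\mathbf x^*$. Partition its positions according to the projector used. We claim that

$$m^{-1}\,\mathbb E\operatorname{tr}(\text{word})=\begin{cases}m^{-b}&\text{if this partition is noncrossing,}\\ O(m^{-b-1})&\text{otherwise.}\end{cases} \tag{12}$$

Indeed, cyclically adjacent equal letters can be merged, and a letter occurring once can be replaced by its mean $I/m$. These operations empty the word exactly when the partition is noncrossing. Otherwise they leave a word with $b'$ distinct letters, of length $L'\ge2b'$, without adjacent repetitions. Its trace is a product of $L'$ scalar products, each between two independent unit vectors. By Hölder's inequality its expectation is $O(m^{-L'/2})=O(m^{-b'})$. This proves (12).

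Now expand a word $A_{\xi_1,s_1}\cdots A_{\xi_L,s_L}$. Group the terms according to the partition $\omega$ that records which positions use the same product vector. The label $(\xi,s)$ is constant on each block $B$ of $\omega$, and the number of terms is

$$m^{2|\omega|}\Big(\prod_{B\in\omega}p_{s(B)}+o(1)\Big).$$

The expected trace of a term factors over the four legs, and each block meets exactly two legs. By (12),

$$\lim_{m\to\infty}\varphi(A_{\xi_1,s_1}\cdots A_{\xi_L,s_L})=\sum_{\omega\ \text{admissible}}\ \prod_{B\in\omega}p_{s(B)}. \tag{13}$$

Here *admissible* means that labels are constant on blocks, and that two blocks cross only if their pairs $\xi$ are disjoint.

*Freeness.* Join two blocks of $\omega$ when they cross. The unions of the connected components form a noncrossing partition [15]. Conversely, a noncrossing partition together with a connected admissible partition of each of its blocks gives an admissible partition. By the moment-cumulant formula, the free cumulants of (13) are therefore the same sums restricted to connected $\omega$.

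Two disjoint pairs of legs belong to the same pairing, so a connected $\omega$ involves only one pairing. Hence the families $\{A_{\xi,s}:\xi\in\gamma,\ 1\le s\le r\}$, for the different $\gamma$, are asymptotically free.

*Projectors.* Let $\Pi$ be the projector on the range of $A=A_{\xi,1}+\dots+A_{\xi,s}$, and put $p=p_1+\dots+p_s$. Then $\varphi(\Pi)\to p$. By (13), the law of $A$ tends in all moments to the Marchenko–Pastur law of parameter $p$.

For $f(x)=\min(x/\eta,1)$ we have $0\le\Pi-f(A)\le I$. The limiting law has mass exactly $p$ away from zero, so $\lim_m\varphi(\Pi-f(A))$ tends to zero with $\eta$. We can also approximate $f$ uniformly by polynomials on the limiting support. It follows that, as $m\to\infty$, fixed polynomials in $A$ approximate $\Pi$ arbitrarily well in any given norm $L^j(\varphi)$, $j<\infty$.

The projector $\Pi_\gamma$ on $X_\gamma$ is a quadratic polynomial in such range projectors, with $\xi\in\gamma$. By the noncommutative Hölder inequality, the joint moments of the $\Pi_\gamma$ tend to those of free projections $x_\gamma$ of trace $1-w$.

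For every $j$, the expected relative dimension of the intersection is at most

$$\varphi\big((\Pi_{\gamma_1}\cdots\Pi_{\gamma_q}\cdots\Pi_{\gamma_1})^j\big).$$

Let $m\to\infty$ and then $j\to\infty$. The limit is $\tau(x_{\gamma_1}\wedge\dots\wedge x_{\gamma_q})$, which equals $(1-qw)_+$ by the third fact. ∎

### 3.2. The whole array

**Lemma (14)**

*Fix $r$. Let $S_1,\dots,S_r$ partition $\{1,\dots,n\}$, empty classes being allowed. Let $E$ consist of all pairs joining $S_s$ to $S_t$, for $(s,t)$ in a symmetric set $R$ with $s\ne t$. Then, uniformly in these data as $N\to\infty$,*

$$d(E)=(D-|E|)_++o(n^2).$$

**Proof**

The lower bound is (7). For the upper bound we may pass to a subsequence along which $R$ is fixed and $|S_s|/n\to p_s$. Then $|E|=(w+o(1))n^2/2$.

Fix $m$. Divide the sensors into groups $I_1,\dots,I_g$ of size $m$ and a remainder $I_0$ of size less than $m$. For $1\le a<b\le g$, choose independent random splittings $(G_s^{ab})$ of the space of $I_a\times I_b$ matrices. Put $G_s^{ba}=(G_s^{ab})^*$, which is again a random splitting.

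Let $H_0\subset H$ consist of the matrices whose blocks $(a,b)$ vanish for all $1\le a<b\le g$. Let $H_s\subset H_0^\perp$ consist of those whose block $(a,b)$ lies in $G_s^{ab}$ for all such $a,b$. Then $H=H_0\oplus\dots\oplus H_r$ orthogonally, and

$$\dim H_0=O_m(N),\qquad \dim H_s=(p_s+O(m^{-2}))\,n+O_m(N).$$

The space $H_0$ is spanned by the $\mathbf v\mathbf v^*$ with $\mathbf v$ supported in some $I_0\cup I_a$. If $\mathbf x$ and $\mathbf z$ are supported in $I_a$ and $I_b$, then

$$(\mathbf x+\zeta\mathbf z)(\mathbf x+\zeta\mathbf z)^*\equiv\bar\zeta\,\mathbf x\mathbf z^*+\zeta\,\mathbf z\mathbf x^*\pmod{H_0},\qquad\zeta\in\mathbb K.$$

So each $H_0\oplus\dots\oplus H_s$ is spanned by matrices $\mathbf v\mathbf v^*$, and Lemma (8) applies to an orthonormal basis adapted to this decomposition. Let $E'$ be the set of pairs joining the basis of $H_s$ to that of $H_t$, for $(s,t)\in R$. Then $d(E')$ is at most the dimension of the space of those $T\in\mathcal C$ that have no component in $H_s\otimes H_t$ for any $(s,t)\in R$.

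Take such a $T$, and consider its subarray on $I_a\times I_b\times I_{a'}\times I_{b'}$, with $a,b,a',b'$ distinct and nonzero. It lies in the space (10) built from $G^{ab}$ and $G^{a'b'}$. By symmetry in the second and fourth indices, it also lies in the one built from $G^{ab'}$ and $G^{a'b}$. In the real case it further lies in the one built from $G^{aa'}$ and $G^{bb'}$.

These splittings are independent. By Lemma (11), the subarray is confined to a subspace of expected relative dimension at most $(1-qw)_++\eta_m$, where $\eta_m\to0$.

Such subarrays, one from each orbit of the symmetries, are independent coordinates on $\mathcal C$. They account for all but $O_m(N^3)$ of its $D$ real dimensions. Taking expectations,

$$d(E')\le D\big((1-qw)_++\eta_m\big)+O_m(N^3).$$

After relabelling, $E'$ differs from $E$ by $O(rn^2/m^2)+o(n^2)$ pairs. Apply (6), (7) and (2), and let $N\to\infty$, then $m\to\infty$. ∎

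## 4. IDENTIFICATION FROM A PARTIAL DECOMPOSITION

### 4.1. Groups of eigenmatrices

Let $\pi$ partition the eigenmatrices into groups of sizes $n_1,n_2,\dots$, and put

$$c(\pi)=\sum_s(n_s/n)^2.$$

Let $E_\pi$ be the set of pairs separated by $\pi$, so that $|E_\pi|=(1-c(\pi))n^2/2$. Then $K(E_\pi)$ is the space of tensors in $\mathcal C$ that leave the span of each group invariant. It is the ambiguity left when only these spans are known.

**Theorem (15)**

*Let $Q$ be generic, with $q=3$ in the real case and $q=2$ in the complex case.*

*(i) Uniformly in $\pi$ as $N\to\infty$,*

$$\dim K(E_\pi)=\frac{n^2}{2}\Big(c(\pi)-1+\frac1q\Big)_++o(n^2).$$

*(ii) If $c(\pi)\ge1-1/q$, then $\dim K(E_\pi)>n$.*

*(iii) For every $\varepsilon>0$ there is $N_0(\varepsilon)$ such that the following holds for $N\ge N_0$. If $c(\pi)\le1-1/q-\varepsilon$ and at least $\varepsilon n$ groups consist of a single eigenmatrix, then $K(E_\pi)=\mathbb RQ$.*

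**Proof**

Part (ii) and the lower bound in (i) follow from (2) and (7).

For the upper bound, fix $\delta>0$. Merge the groups smaller than $\delta n$ into classes smaller than $2\delta n$, at most one of which is smaller than $\delta n$. This leaves at most $1/\delta+1$ classes in all, and removes at most $\delta n^2$ pairs from $E_\pi$. Apply Lemma (14), and then let $\delta\to0$.

For (iii), suppose that some $T\in K(E_\pi)$ has $T_{ij}\ne0$ with $i\ne j$. Then $i$ and $j$ lie in the same group, and

$$d(E_\pi\cup\{\{i,j\}\})<d(E_\pi).$$

Let $U$ consist of $i$, $j$ and $\lfloor\varepsilon n/4\rfloor$ indices that are alone in their groups. Let $E_0$ be the set of pairs of $E_\pi$ disjoint from $U$.

For each pair $\{u,v\}\subset U$, choose a permutation $\sigma$ that fixes every index outside $U$ and sends $\{i,j\}$ to $\{u,v\}$. By (6) and genericity, there is $T^{uv}\in K(\sigma E_\pi)$ with a nonzero $(u,v)$ entry. The set $\sigma E_\pi$ contains $E_0$ and every pair within $U$ other than $\{u,v\}$. The tensors $T^{uv}$ are therefore linearly independent elements of $K(E_0)$, and

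$$d(E_0)\ge\binom{|U|}{2}\ge\frac{\varepsilon^2n^2}{32}.$$

On the other hand,

$$|E_0|\ge|E_\pi|-|U|n\ge\frac{n^2}{2q}+\frac{\varepsilon n^2}{4}-2n.$$

Treat $U$ as one class, and merge the small groups outside $U$ as above, with $\delta=\varepsilon/8$. This gives a set $E_1\subset E_0$ to which Lemma (14) applies, with at most $8/\varepsilon+2$ classes. By (2), $|E_1|\ge D$ for large $N$. Hence $d(E_0)\le d(E_1)=o(n^2)$, a contradiction.

Every element of $K(E_\pi)$ is thus diagonal in the eigenbasis of $Q$, and Theorem (9) finishes the proof. ∎

### 4.2. Retained eigenmatrices

**Corollary (16)**

*Let $\alpha=1-\sqrt{2/3}$ in the real case and $\alpha=1-1/\sqrt2$ in the complex case.*

*(i) Fix $\varepsilon>0$. For $N$ large enough and $k\ge(\alpha+\varepsilon)n$, any $k$ eigenmatrices of a generic $Q$ determine it within $\mathcal C$ up to a scalar factor.*

*(ii) For every $Q\in\mathcal C$ and $k\le\alpha n$, any $k$ of its eigenpairs are shared by a whole line of tensors in $\mathcal C$.*

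**Proof**

For (i), apply Theorem (15)(iii) to the partition into $k$ singletons and one remaining group. It has $c(\pi)=(1-k/n)^2+k/n^2$, and $(1-\alpha)^2=1-1/q$.

For (ii), the equations $TM_i=0$, for the $k$ chosen indices, amount to at most

$$kn-\binom k2\le\frac{n^2}{2q}+\frac k2<D$$

linear conditions. They have a solution $T\ne0$ in $\mathcal C$, and $Q+\mathbb RT$ is the required line. ∎

### 4.3. The signal subspace

Suppose now that only the span of $\beta n$ eigenmatrices of a generic $Q$ is known. Replacing it by its orthogonal complement if necessary, take $\beta\le1/2$. Then $c(\pi)=1-2\beta(1-\beta)$, and Theorem (15) gives the following.

**Real case.** The critical fraction is

$$\beta_0=\tfrac12\big(1-1/\sqrt3\big)\approx21.1\%.$$

For fixed $\beta<\beta_0$, the ambiguity has dimension of order $N^4$. For $\beta\ge\beta_0$, it has dimension $o(N^4)$. For $\beta\ge\beta_0+\varepsilon$ and large $N$, the subspace together with any $\varepsilon n$ individual eigenmatrices determines $Q$ up to scale.

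**Complex case.** We always have $c(\pi)\ge1/2$. A single invariant subspace therefore never determines the tensor, whatever its dimension.

### 4.4. Computational aspects

In the cases of uniqueness, $Q$ is recovered by solving the homogeneous linear system (5) in $D$ unknowns. Any bases of the known spans may be used to write the equations. One nonzero eigenvalue, attached to a known eigenmatrix, fixes the scale.

The results apply to estimated cumulants. Suppose that sufficiently many independent samples are drawn from a zero-mean law with a density, and that cumulants are computed from sample moments, with or without Cholesky standardization. The estimate is then almost surely generic.

To see this, note that the monomials whose averages enter the estimate are linearly independent modulo constants. With enough samples, their averages therefore cover an open set. At fixed second moments with nonsingular covariance, the cumulant tensor is an invertible affine function of the fourth moments. A nonzero polynomial vanishing on the nongeneric tensors thus pulls back to a nonzero analytic function on the connected set of full-rank data matrices. Its zero set has measure zero.

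## 5. CONCLUDING REMARKS

For large $N$, the eigenvalue decomposition of a generic cumulant tensor is as redundant as a count of parameters allows. Fewer than one fifth of the eigenmatrices in the real case, and fewer than three tenths in the complex case, fix all the others and all the ratios of eigenvalues.

Three points remain open. First, we give no explicit value of $N_0(\varepsilon)$, and we do not determine the exact number of eigenmatrices needed for a given $N$. Second, we do not bound the conditioning of the linear system, so the results concern exact eigenmatrices. Third, we do not know whether the assumption on single eigenmatrices can be dropped from Theorem (15)(iii). If it can, then in the real case a signal subspace of fixed relative dimension between $\beta_0$ and $1-\beta_0$ would by itself determine a generic tensor up to scale for large $N$.
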